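# Exact Time–Data Tradeoffs for Parameter Estimation from Nonlinear Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a structured parameter $\theta^*$ from $n$ observations $y_i=f(\langle x_i,\theta^*\rangle)$, with Gaussian features and an unknown function $f$. Let $n_0$ be the squared Gaussian width of the descent cone. Oymak and Soltanolkotabi proved that projected gradient descent converges linearly when $n>8n_0$ for convex constraints, and when $n>32n_0$ in general. We determine the exact asymptotic worst-case rate over convex constraints for every step size $\alpha/n$. With the best step size, the rate is $2\sqrt{(n_0/n)(1-n_0/n)}$ and the two sample thresholds become $2n_0$ and $(8+4\sqrt3)n_0$. Both thresholds are sharp. For convex constraints and $n>3n_0$ we also find the limiting statistical error with its exact constant, which answers a question of Oymak and Soltanolkotabi in the convex case.

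## 1 Introduction

Least squares is often applied to data that are not linear in the features. Suppose that the rows of $X\in\mathbb R^{n\times p}$ are independent features $x_i\sim\mathcal N(0,I)$, and that we observe
$$y_i=f(\langle x_i,\theta^*\rangle),\qquad i=1,\dots,n,$$
where $\|\theta^*\|=1$ and $f$ is unknown. Prior knowledge is encoded by a closed set $\mathcal K$, typically a sublevel set of a regularizer. Projected gradient descent (PGD) with step size $\alpha/n$ is the iteration
$$\theta_{\tau+1}=\mathcal P_{\mathcal K}\Big(\theta_\tau+\frac\alpha nX^T(y-X\theta_\tau)\Big),\tag{1.1}$$
where $\mathcal P_{\mathcal K}$ returns any nearest point of $\mathcal K$.

The main theorem of [1] shows that, for $\alpha\approx1$, the iterates approach a neighborhood of a multiple of $\theta^*$ at the rate $\kappa\sqrt{8n_0/n}$. Here and below, $\kappa=1$ if $\mathcal K$ is convex and $\kappa=2$ otherwise. The rate, the sample requirement and the radius of the neighborhood in that theorem have the right order. This paper determines their constants.

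## 2 Measures of structure and nonlinearity

We use the quantities of [1], with slightly simpler normalizations. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal B$ for the unit ball, and $C$ for absolute constants. We assume $n,p\ge4$ and set $L=\log(n+p)$.

**Definition 2.1 (nonlinearity parameters).** For a standard normal variable $\xi$, let
$$\mu=\mathbb E[\xi f(\xi)],\qquad \sigma^2=\mathbb E(f(\xi)-\mu\xi)^2,\qquad \gamma^2=\mathbb E[\xi^2(f(\xi)-\mu\xi)^2],$$
all assumed finite. Put $g=X\theta^*$ and define the effective noise $w=(y-\mu g)/\sqrt n$. Let
$$\pi(\eta)=\mathbb P(\|w\|>\eta\sigma)+\mathbb P(|\langle g,w\rangle|>\eta\gamma).$$
Markov's inequality gives $\pi(\eta)\le2/\eta^2$.

**Definition 2.2 (minimal number of samples).** The Gaussian width of $T\subset\mathbb R^p$ is $\omega(T)=\mathbb E\sup_{u\in T}\langle z,u\rangle$, where $z\sim\mathcal N(0,I)$. Assume that $\mu\theta^*\in\mathcal K$. Let $\mathcal D=\mathcal K-\mu\theta^*$, and let $\mathcal C$ be a closed cone containing $\mathcal D$. Set
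$$\omega=\omega(\mathcal C\cap\mathcal B),\qquad n_0=\omega^2.$$

When $\mathcal K$ is convex and $\mathcal C$ is its tangent cone, $n_0$ locates the phase transition for recovery from noiseless linear observations [3].

## 3 Exact rates for projected gradient descent

### 3.1 Convergence for every step size

For $0<s<1$ let $\alpha_\pm=(1\pm2s)/(1\pm s)^2$. For $\alpha>0$ define
$$\rho(\alpha,s)=\begin{cases}1-\alpha(1-s)^2,&\alpha\le\alpha_-,\\[2pt] \sqrt{1-\alpha}+\dfrac{\alpha s^2}{\sqrt{1-\alpha}},&\alpha_-<\alpha<\alpha_+,\\[6pt] \alpha(1+s)^2-1,&\alpha\ge\alpha_+.\end{cases}$$

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $t,\eta>0$, and suppose that
$$\bar s:=\frac{\omega+C(\omega^{3/4}L^{1/8}+\sqrt L)+t}{\sqrt n}<1.$$
With probability at least $1-\pi(\eta)-2e^{-t^2/2}$, the following holds for every $\alpha>0$ such that $\rho=\rho(\alpha,\bar s)<1/\kappa$, every $\theta_0\in\mathcal K$ and every $\tau$:
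$$\|\theta_\tau-\mu\theta^*\|\le(\kappa\rho)^\tau\|\theta_0-\mu\theta^*\|+\frac{\kappa\alpha}{1-\kappa\rho}\cdot\frac{\eta(\sigma(\omega+t)+\gamma)}{\sqrt n}.$$

If $n_0\gg\log(n+p)$ and $t=o(\omega)$, then $\bar s=(1+o(1))s$ with $s=\sqrt{n_0/n}$. All our comparisons with earlier work refer to this regime. It includes sparse estimation with growing sparsity and $n\le p$.

For $\alpha=1$ we get $\rho=2s+s^2$, in place of the $\sqrt8\,s$ of [1]. For $s^2<1/2$, the best step size and its rate are
$$\alpha_*=\frac{1-2s^2}{1-s^2},\qquad \rho(\alpha_*,s)=2s\sqrt{1-s^2}.$$
For $s^2\ge1/2$ we have $\rho(\alpha,s)>1$ for all $\alpha>0$. Both claims follow by writing the middle branch as $\beta(1-s^2)+s^2/\beta$ with $\beta=\sqrt{1-\alpha}$. The resulting thresholds for $n/n_0$ are as follows.

| Constraint and step size | [1] | [2] | This paper (sharp) |
|---|---|---|---|
| Convex, $\alpha=1$ | 8 | 6.85 | $3+2\sqrt2\approx5.83$ |
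| Convex, tuned $\alpha$ | – | 4 | $2$ |
| General, $\alpha=1$ | 32 | 32 | $10+4\sqrt6\approx19.80$ |
| General, tuned $\alpha$ | – | – | $8+4\sqrt3\approx14.93$ |

### 3.2 Matching lower bounds

**Theorem 3.2.** Fix $\alpha>0$ and $s\in(0,1)$, and let $f$ be the identity. There are closed convex cones $\mathcal C_n\subset\mathbb R^{p_n}$, with $p_n=O(n)$ and $n_0/n\to s^2$, such that the following hold with probability tending to one.

1. Let $\mathcal K=\theta^*+\mathcal C_n$ and fix $0<r<\rho(\alpha,s)$. Some $\theta_0\in\mathcal K$ with $\|\theta_0-\theta^*\|=1$ gives $\|\theta_\tau-\theta^*\|\ge r^\tau$ for all $\tau$.
2. Let $\mathcal K=\theta^*+\{h\in\mathcal C_n:\|h\|\in\{0,1\}\}$. If $\rho(\alpha,s)>1/2$, some $\theta_0\in\mathcal K$ gives $\|\theta_\tau-\theta^*\|=1$ for all $\tau$.

Thus $\rho$ is the exact worst-case rate over convex constraints. The condition $\kappa\rho<1$ is sharp for both values of $\kappa$. The starting point here may depend on $X$, as Theorem 3.1 allows.

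### 3.3 The precise statistical error

Section 6 of [1] asks whether the error of PGD is governed by the effective noise with no additional constants. To answer this, define
$$r_0=\sigma\sqrt{\frac{n_0}{n-n_0}},\qquad r_*=\operatorname*{argmin}_{r\ge0}\Big\{\sqrt{\sigma^2+r^2}-\frac{\omega(\mathcal D\cap r\mathcal B)}{\sqrt n}\Big\}.$$

**Theorem 3.3.** Fix $f$ with $\sigma>0$, a number $\delta\in(0,1/3)$, and
$$0<\alpha<\frac{4(1-3\delta)}{3(1-\delta)^2}.\tag{3.1}$$
Consider a sequence of problems with $\mathcal K$ convex, $n_0\le\delta n$ and $n_0/L\to\infty$. Then $r_*\le r_0$, with equality when $\mathcal D=\mathcal C$. For each fixed $\epsilon\in(0,1/2)$, with probability tending to one,
$$\Big|\|\theta_\tau-\mu\theta^*\|-r_*\Big|\le\epsilon r_0$$
for all $\theta_0\in\mathcal K$ and all $\tau\ge C_{\alpha,\delta}\log\big((1+\|\theta_0-\mu\theta^*\|/r_0)/\epsilon\big)$.

For $\alpha=1$, condition (3.1) reads $1/\delta>3+2\sqrt3\approx6.46$, so it covers the sample range of [1]. At $n=9n_0$, for example, the radius in [1] with $\eta=1$ exceeds $5.8\sigma$, while $r_0\approx0.354\sigma$.

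## 4 Prior art

**Convergence rates.** Agarwal, Negahban and Wainwright [4] proved linear convergence up to statistical precision under restricted curvature conditions. The closest results to ours are [1] and the work of Oymak, Recht and Soltanolkotabi [2] on linear observations. We use their reduction of PGD to a bilinear form on the cone. They noted that unconstrained least squares needs about $5.8n_0$ samples when $\alpha=1$. They also showed that steps of order $1/(n+p)$ work for convex constraints whenever $n>n_0$, at a rate that deteriorates with $p/n$. Our thresholds concern $\alpha$ chosen independently of $p/n$. The recent paper [5] makes PGD guarantees uniform over the signal, with unspecified constants.

**Statistical error.** Plan and Vershynin [6] analyzed constrained least squares by treating the nonlinearity as noise. Our splitting of $X$ along $\theta^*$ follows [1, 6]. The precise error of the least squares *minimizer* is known: see [7] for the quantity $r_0$, [8] for nonlinear observations, and [9] for general convex sets. These results do not determine the error of (1.1), whose step size can be far larger than classical convergence theory permits.

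**Gaussian comparison.** Gordon's theorem [10] controls one vector at a time, whereas PGD couples consecutive iterates. An asymptotic matrix version appears in [11]. The paper [12] treats the convex case and shows that the exact finite-size inequality fails for matrices. Lemma 6.2 belongs to this line of work. We need a remainder that is $o(\omega)$ even when $n_0\ll n\ll p$, and we prove such a bound directly.

Two ideas in that proof come from spin glass theory. The observation that a large family cannot have pairwise asymmetric overlaps is due to Panchenko [13]. Our shift-and-count step is modeled on Talagrand's positivity principle and Panchenko's invariance property; see [14].

## 5 Conclusion and future directions

We have found the worst-case rate of PGD for convex constraints, and its sample thresholds for both convex and general constraints. Two questions remain open here.

- **The error near the threshold.** For $2n_0<n\le3n_0$ we prove only the radius in Theorem 3.1. We do not know whether the error equals $r_*$ in that range.
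- **The remainder.** We have not optimized the term $\omega^{3/4}L^{1/8}$, and we do not know whether the logarithm is needed.

## 6 Proofs

Write $A=X/\sqrt n$ and $h_\tau=\theta_\tau-\mu\theta^*$. Then (1.1) becomes
$$h_{\tau+1}=\mathcal P_{\mathcal D}\big(h_\tau-\alpha A^T(Ah_\tau-w)\big).\tag{6.1}$$

### 6.1 Preliminaries

We use the following standard facts.

- **Concentration.** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The maximum of $m$ centered functions of this kind has mean at most $\sqrt{2\log m}$. The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.
- **Sudakov–Fernique inequality** (see [15]). Suppose two Gaussian processes have the same mean function. If the increments of the first have smaller variances, then its expected supremum is no larger.
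- **Convex Gaussian min-max theorem** [16, Theorem 3], in the following special case. For a fixed vector $v$, a compact convex set $S$, and independent standard Gaussian vectors $g_1,g_2$,
$$\mathbb P\Big(\min_{h\in S}\|Ah-v\|>c\Big)\le2\,\mathbb P\Big(\min_{h\in S}\Big(\Big\|\frac{\|h\|g_1}{\sqrt n}-v\Big\|-\frac{\langle g_2,h\rangle}{\sqrt n}\Big)_+\ge c\Big).\tag{6.2}$$

We also need a deterministic packing bound.

**Lemma 6.1.** Let $J_1,J_2,J_3$ be antisymmetric linear contractions of a Euclidean space, and let $\epsilon,\zeta\in(0,1]$. Suppose all distinct points $x,y$ of a set $S\subset3\mathcal B$ satisfy
$$\|x-y\|\ge\zeta,\qquad \max_i|\langle J_iy,x\rangle|\ge\epsilon\|x-y\|^2.$$
Then $\log|S|\le C\epsilon^{-2}\log(6/\zeta)$.

*Proof.* Put $a=\epsilon/4$. A *box of radius $r$* is a set
$$\{x:\|x-c\|\le r,\ \langle J_ic,x\rangle\in I_i\text{ for }i=1,2,3\},$$
where each $I_i$ is an interval of length $ar^2$. We claim that the points of $S$ in such a box can be covered by $448$ boxes of radius $r'=r\sqrt{1-a^2}$.

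If all these points are within $r'$ of $c$, eight boxes suffice. Otherwise choose one of them, $y$, with $\|y-c\|>r'$, and put $e=(y-c)/\|y-c\|$. Let $x\in S$ lie in the box and satisfy $\langle x-c,e\rangle<ar$. Then $\|x-y\|\ge r'-ar\ge r/\sqrt2$. By antisymmetry,
$$\langle J_iy,x\rangle=\langle J_i(y-c),x-c\rangle+\langle J_ic,x-y\rangle.$$
For some $i$ the left side has absolute value at least $2ar^2$. The last term has absolute value at most $ar^2$. Hence $|\langle J_ie,x-c\rangle|\ge ar$.

Every point under consideration therefore lies in one of seven caps
$$\langle x-c,e'\rangle\ge ar,\qquad e'\in\{e,\pm J_1e,\pm J_2e,\pm J_3e\}.$$
Such a cap lies within distance $r'$ of $c'=c+are'$. On the box, $\langle J_ic',x\rangle$ ranges over an interval of length at most $3ar^2\le4ar'^2$. So $4^3$ boxes per cap suffice, which proves the claim.

The ball $3\mathcal B$ is a box with $c=0$. After $O(a^{-2}\log(6/\zeta))$ subdivisions the radius is below $\zeta/2$, and each box contains at most one point of $S$. ∎

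### 6.2 Key lemmas for controlling several vectors at once

For $U\in\mathbb R^{p\times3}$ let $R_U=(U^TU)^{1/2}$. Let $H\in\mathbb R^{n\times3}$ and $\Gamma\in\mathbb R^{p\times3}$ be standard Gaussian matrices, independent of each other and of $X$. The letter $O$ ranges over $n\times3$ matrices with $\|O\|\le1$.

**Lemma 6.2 (comparison).** Let $\mathcal U$ be a finite set of $p\times3$ matrices with $\|U\|_F\le2$, and put $W=\mathbb E\max_U\langle\Gamma,U\rangle$. For each $U$, let $F_U:\mathbb R^{n\times3}\to\mathbb R$ be 1-Lipschitz in the Frobenius norm. Then
$$\mathbb E\max_UF_U(XU)\le\mathbb E\max_{U,O}F_U(HR_U+O\Gamma^TU)+C(W^{3/4}L^{1/8}+\sqrt L).$$

*Proof.* Fix $\epsilon\in(0,1]$ and $\lambda>0$, and put $b=72\lambda/\epsilon$ and $\zeta=1/(n+p)$.

**Step 1: rounding.** Write $U=QR_U$, where $Q$ has orthonormal columns. Replace $R_U$ by a positive definite matrix within Frobenius distance $\zeta$, taken from a fixed list of size $(C/\zeta)^6$. Among the matrices that now share a value of $R_U$, choose a maximal $\zeta$-separated subset, and move each matrix to its nearest representative. Attach to each representative the maximum of the functions moved to it.

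Both expectations, and $W$, change by at most $C\zeta\sqrt{n+p}\le C$. We may therefore assume that $\mathcal U$ has this form, with $\|U\|_F\le3$.

**Step 2: smoothing.** For $Y_1\in\mathbb R^{n\times3}$ and $Y_2\in\mathbb R^{3\times3}$, define the sup-convolution
$$\Phi_U(Y_1,Y_2)=\max_{Z,O}\Big\{F_U(Z)-\frac1{2b}\|Y_1+OY_2-Z\|_F^2\Big\}.$$
It is 1-Lipschitz in each argument, and $0\le\Phi_U-\max_OF_U(Y_1+OY_2)\le b/2$.

Given a maximizer $(Z,O)$, put $V_1=(Z-Y_1-OY_2)/b$ and $V_2=O^TV_1$. Reusing this maximizer at another point gives
$$\Phi_U(Y+E)\ge\Phi_U(Y)+\langle V_1,E_1\rangle+\langle V_2,E_2\rangle-\frac{\|E_1\|_F^2+\|E_2\|_F^2}{b}.\tag{6.3}$$
At a point of differentiability, $(V_1,V_2)$ is therefore the gradient, and $\|V_i\|_F\le1$.

By first-order optimality, $O$ maximizes $\langle V_1Y_2^T,\cdot\rangle$ over contractions. The singular value decomposition then shows that $OO^T$ is the identity on the range of $V_1Y_2^T$. If $Y_2$ is invertible, this is the range of $V_1$, and so
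$$V_1^TV_1=V_2^TV_2.\tag{6.4}$$

**Step 3: interpolation.** Let $G=(X,H,\Gamma,\Xi,\Gamma',\xi)$ be standard Gaussian, where $\Xi$ is $3\times3$, $\Gamma'$ is $p\times3$ and $\xi$ is a scalar. For $\varphi\in[0,\pi/2]$, define the linear map $M_UG=(Y_1,Y_2,Y_3)$ by
$$\begin{aligned}Y_1&=\sin\varphi\,XU+\cos\varphi\,HR_U,\\ Y_2&=\cos\varphi\,\Gamma^TU+\sin\varphi\,\Xi R_U,\\ Y_3&=\cos\varphi\,\langle\Gamma',U\rangle+\sin\varphi\,\xi\|U\|_F.\end{aligned}$$
Put $\Psi_U(G)=\Phi_U(Y_1,Y_2)+\sqrt\epsilon\,Y_3$ and $m(\varphi)=\mathbb E\max_U\Psi_U(G)$. Let $U_*(G)$ be the maximizer, with ties broken in a fixed order.

For each $\varphi$, the vector $M_UG$ has a density. So almost surely $\Phi_U$ is differentiable at $(Y_1,Y_2)$ and (6.4) holds. With $\dot M_U=\partial_\varphi M_U$, define
$$k_U=\dot M_U^*(V_1,V_2,\sqrt\epsilon).$$
This vector depends only on $M_UG$, and $\|k_U\|\le C$. The function $\max_U\Psi_U$ is Lipschitz in $\varphi$, with derivative $\langle k_{U_*},G\rangle$ almost everywhere. Hence
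$$m(\pi/2)-m(0)=\int_0^{\pi/2}\mathbb E\langle k_{U_*},G\rangle\,d\varphi.\tag{6.5}$$

Fix $\varphi\in(0,\pi/2)$ and put $c=\sin\varphi\cos\varphi$. If $R_{U'}=R_U$, direct substitution gives
$$M_{U'}k_U=c\,(-V_1\Delta,\ V_2\Delta,\ \sqrt\epsilon\operatorname{tr}\Delta),\qquad \Delta=R_U^2-U^TU'.\tag{6.6}$$
In particular $k_U\in\ker M_U$. Conditionally on $M_UG$, the vector $k_U$ is fixed and the component of $G$ in $\ker M_U$ is standard Gaussian. The Gaussian shift formula therefore yields
$$\mathbb E\Big[\mathbf 1_{\{U_*(G)=U\}}e^{\lambda\langle k_U,G\rangle-\lambda^2\|k_U\|^2/2}\Big]=\mathbb P\big(U_*(G+\lambda k_U)=U\big).$$
Let $S(G)=\{U:U_*(G+\lambda k_U)=U\}$. Summing over $U$ and using Jensen's inequality, we obtain
$$\mathbb E\langle k_{U_*},G\rangle\le C\lambda+\lambda^{-1}\log\mathbb E|S(G)|.\tag{6.7}$$

**Step 4: counting.** Divide $S(G)$ into at most $(C/\zeta)^6(C/\epsilon)^9$ classes. Within a class, we require that $R_U$ is constant and that the matrices $V_2$ are within Frobenius distance $\epsilon$ of one another.

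Take $U\ne U'$ in one class, and use primes for the quantities attached to $U'$. Put
$$N=V_2'^TV_2-V_1'^TV_1,\qquad d=\|U-U'\|_F.$$
By the definition of $S(G)$, together with (6.3) and (6.6),
$$\begin{aligned}\Psi_U(G)=\Psi_U(G+\lambda k_U)&\ge\Psi_{U'}(G+\lambda k_U)\\&\ge\Psi_{U'}(G)+\lambda c\operatorname{tr}((N+\epsilon I)\Delta)-2\lambda^2c^2\|\Delta\|_F^2/b.\end{aligned}$$
Exchanging $U$ and $U'$ transposes both $N$ and $\Delta$. Add the two inequalities, and use $2c\le1$ and $\|\Delta\|_F\le3d$. This gives
$$\operatorname{tr}((N+\epsilon I)\Delta)\le9\lambda d^2/b=\epsilon d^2/8.\tag{6.8}$$

The symmetric part of $\Delta$ is $\frac12(U-U')^T(U-U')$, which is positive semidefinite with trace $d^2/2$. By (6.4), the symmetric part of $N$ is
$$\tfrac12(V_1-V_1')^T(V_1-V_1')-\tfrac12(V_2-V_2')^T(V_2-V_2')\succeq-\tfrac\epsilon2I.$$
So the symmetric parts contribute at least $\epsilon d^2/4$ to the trace in (6.8). The antisymmetric parts contribute
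$$-\tfrac12\sum_{i<j}(N_{ij}-N_{ji})(\Delta_{ij}-\Delta_{ji}).$$
Here $|N_{ij}-N_{ji}|\le2$. Also $\Delta_{ij}-\Delta_{ji}=\langle J_{ij}U,U'\rangle$, where $J_{ij}U=U(e_je_i^T-e_ie_j^T)$ is an antisymmetric contraction. Consequently
$$\max_{i<j}|\langle J_{ij}U,U'\rangle|\ge\epsilon d^2/24.$$
Lemma 6.1 applies to each class, so $|S(G)|\le\exp(CL/\epsilon^2)$ almost surely.

**Step 5: conclusion.** At the endpoints,
$$m(\pi/2)\ge\mathbb E\max_UF_U(XU)-3,\qquad m(0)\le\mathbb E\max_{U,O}F_U(HR_U+O\Gamma^TU)+\frac b2+\sqrt\epsilon\,W.$$
By (6.5) and (6.7), the total error is at most $C(1+\sqrt\epsilon\,W+\lambda/\epsilon+L/(\lambda\epsilon^2))$. Choose $\lambda=\sqrt{L/\epsilon}$ and $\epsilon^2=\min(1,\sqrt L/W)$. ∎

The next lemma says that $A$ maps every triple of points close to an exact isometric copy of that triple.

**Lemma 6.3 (isometric copies).** Let $T\subset\mathcal B$ be compact and star-shaped about $0$, and fix a nonzero $v\in\mathbb R^n$. With probability at least $1-e^{-t^2/2}$, the following holds. For all $u_1,u_2,u_3\in T$ there are $\bar u_1,\bar u_2,\bar u_3\in v^\perp$ such that $\langle\bar u_i,\bar u_j\rangle=\langle u_i,u_j\rangle$ and
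$$\sqrt n\,\|Au_i-\bar u_i\|\le\omega(T\cap\|u_i\|\mathcal B)+C\big(\omega(T)^{3/4}L^{1/8}+\sqrt L\big)+t.$$

*Proof.* Put $\Omega(r)=\omega(T\cap r\mathcal B)$. For $U=(u_1,u_2,u_3)$, define
$$F_U(Y)=\min_Q\max_i\big\{\|(Y-\sqrt n\,QR_U)e_i\|-\Omega(\|u_i\|)\big\},$$
where $Q$ has three orthonormal columns in $v^\perp$. The columns of $QR_U$ have the required inner products. Since $\sup_UF_U(XU)$ is 1-Lipschitz in $X$, it suffices to bound its mean.

Apply Lemma 6.2, with $W\le3\omega(T)$, to finite subsets increasing to a dense subset of $T^3$. On the right side, take $Q$ to be the polar factor of the projection of $H$ onto $v^\perp$. The singular value bound gives $\mathbb E\|H-\sqrt n\,Q\|\le C$. So the expectation on the right is at most
$$C+\mathbb E\sup_{u\in T}\{\|\Gamma^Tu\|-\Omega(\|u\|)\}\le C'+\mathbb E\sup_{u\in T}\{\langle z,u\rangle-\Omega(\|u\|)\}.$$
The last step is the Sudakov–Fernique comparison of $\langle\Gamma a,u\rangle$ with $\langle z,u\rangle+\langle z',a\rangle$, for unit vectors $a\in\mathbb R^3$ and independent standard Gaussian $z,z'$.

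Because $T$ is star-shaped, $\Omega$ is $\sqrt p$-Lipschitz. Round $\|u\|$ up to a positive multiple of $1/p$. The last expectation is then at most $1$ plus the expected maximum of $p$ centered 1-Lipschitz functions of $z$. This is at most $1+\sqrt{2\log p}$. ∎

### 6.3 Proof of Theorem 3.1

Apply Lemma 6.3 to $T=\mathcal C\cap\mathcal B$. For unit vectors $u,v\in\mathcal C$ we obtain copies with $\|Au-\bar u\|\le\bar s$ and $\|Av-\bar v\|\le\bar s$. Put $z=Av$. Then
$$\langle u,v\rangle-\alpha\langle Au,Av\rangle=\langle\bar u,\bar v-\alpha z\rangle-\alpha\langle Au-\bar u,z\rangle\le\|\bar v-\alpha z\|+\alpha\bar s\|z\|.$$
We have the identity $\|\bar v-\alpha z\|^2=1-\alpha+\alpha\|z-\bar v\|^2-\alpha(1-\alpha)\|z\|^2$. So the right side is at most
$$\max_{1-\bar s\le x\le1+\bar s}\Big\{\sqrt{1-\alpha+\alpha\bar s^2-\alpha(1-\alpha)x^2}+\alpha\bar sx\Big\}.$$
For $\alpha\ge1$ the function in braces is increasing. For $\alpha<1$ it is concave, with stationary point $x=\bar s/\sqrt{1-\alpha}$. This point is interior exactly when $\alpha_-<\alpha<\alpha_+$. At the endpoints the square root equals $|1-\alpha x|$. Evaluating the three cases shows that the maximum is $\rho(\alpha,\bar s)$.

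Since $0\in\mathcal D$, any $h=\mathcal P_{\mathcal D}(q)$ satisfies $\|h\|^2\le\kappa\langle h,q\rangle$. For convex sets this is the variational inequality, and in general it follows from $\|h-q\|\le\|q\|$. Hence (6.1) gives
$$\|h_{\tau+1}\|\le\kappa\rho\|h_\tau\|+\kappa\alpha\sup_{u\in\mathcal C\cap\mathcal B}\langle u,A^Tw\rangle.\tag{6.9}$$

Conditionally on $g$, the vector $X^Tw$ has the law of $\langle g,w\rangle\theta^*+\|w\|z'$, where $z'$ is standard Gaussian in $(\theta^*)^\perp$. Jensen's inequality gives $\mathbb E\sup_{u\in\mathcal C\cap\mathcal B}\langle u,z'\rangle\le\omega$. Therefore, with probability at least $1-e^{-t^2/2}$,
$$\sup_{u\in\mathcal C\cap\mathcal B}\langle u,A^Tw\rangle\le\frac{\|w\|(\omega+t)+|\langle g,w\rangle|}{\sqrt n}.\tag{6.10}$$
Use the definition of $\pi(\eta)$ and iterate (6.9). ∎

### 6.4 Proof of Theorem 3.2

Here $w=0$. Put $M=I-\alpha A^TA$. For a closed convex cone $\mathcal C$, let $(u,v)$ attain
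$$\rho_n=\max_{u,v\in\mathcal C\cap\mathcal B}\langle u,Mv\rangle.$$
If $\rho_n>0$, then $u$ and $v$ are unit vectors, $\mathcal P_{\mathcal C}(Mv)=\rho_nu$, and $\mathcal P_{\mathcal C}(Mu)=\rho_nv$. Starting from $h_0=v$ thus gives $\|h_\tau\|=\rho_n^\tau$ in part 1.

In part 2, we have $\|Mv-u\|^2=\|Mv\|^2+1-2\rho_n$. So if $\rho_n>1/2$, the iterates alternate between $v$ and $u$. It remains to construct cones with $\rho_n\ge\rho(\alpha,s)-o_{\mathbb P}(1)$.

**The outer branches.** Take $\mathcal C=\mathbb R^p$ with $p/n\to s^2$. The extreme eigenvalues of $A^TA$ converge to $(1\pm s)^2$ (see [17]), which proves the claim.

**The middle branch.** Put $\beta=\sqrt{1-\alpha}$ and $m=\beta^2+\alpha s^2$. The condition $\alpha_-<\alpha<\alpha_+$ is equivalent to $m<2s\beta$. Define $\chi\in(0,\pi/2)$ by $\cos\chi=m/(2s\beta)$.

The complex number $\beta^2-\alpha s^2e^{2i\chi}$ has modulus $m\beta$, and its argument lies in $(2\chi-\pi,0)$. Call this argument $-2\vartheta$, and put $\phi=\vartheta+\chi$. Then $0<\vartheta<\phi<\pi/2$, and
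$$\begin{aligned}&\cos2\vartheta-\alpha\big[(\cos\vartheta-s\cos\phi)^2-(\sin\vartheta+s\sin\phi)^2\big]\\&\quad=\operatorname{Re}\big[e^{2i\vartheta}(\beta^2-\alpha s^2e^{2i\chi})\big]+2\alpha s\cos\chi=m\beta+\frac{\alpha m}\beta=\rho(\alpha,s).\end{aligned}\tag{6.11}$$
Set
$$\nu=\frac{\sin\vartheta}{\sin\phi}<1,\qquad q=\frac{\tan\vartheta}{\tan\phi}<1,\qquad \Lambda=\frac s\nu.$$
Let $p/n\to\Lambda^2$, and take the circular cone
$$\mathcal C=\{(z_0,\dots,z_{p-1}):z_0\ge\sqrt{1-\nu^2}\,\|z\|\}.$$
Its width is $\nu\sqrt p+O(1)$, so $n_0/n\to s^2$.

We use Householder bidiagonalization as in [17]. Orthogonal maps on the left, and orthogonal maps on the right that fix the axis of $\mathcal C$, bring $X$ to upper bidiagonal form. This leaves $\rho_n$ unchanged. The diagonal entries are chi variables with $n,n-1,\dots$ degrees of freedom. The superdiagonal entries have $p-1,p-2,\dots$ degrees of freedom. Thus $(Az)_j\to z_j+\Lambda z_{j+1}$ in probability for every fixed, finitely supported $z$.

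Fix $N$. Let $a$ have norm $\cos\vartheta$ and be a positive multiple of $((-q)^j)_{0\le j<N}$, padded with zeros. Let $b$ have norm $\sin\vartheta$, be constant on $N\le j<2N$, and vanish elsewhere. The unit vectors $a\pm b$ lie in $\mathcal C$, because
$$a_0^2\ge(1-q^2)\cos^2\vartheta=1-\nu^2.$$
Letting $n\to\infty$ and then $N\to\infty$,
$$\|Aa\|\to|1-\Lambda q|\cos\vartheta=|\cos\vartheta-s\cos\phi|,\qquad \|Ab\|\to(1+\Lambda)\sin\vartheta=\sin\vartheta+s\sin\phi.$$
Finally, $\rho_n\ge\langle a+b,M(a-b)\rangle=\cos2\vartheta-\alpha(\|Aa\|^2-\|Ab\|^2)$. Now apply (6.11). ∎

### 6.5 Proof of Theorem 3.3

We may assume $\mathcal D\ne\{0\}$. Put $s=\sqrt{n_0/n}$ and take $t=\sqrt\omega$. Constants may now depend on $\alpha$ and $\delta$. All $o(\cdot)$ bounds hold with probability tending to one, uniformly over the points involved.

**Step 1: the scalar problem.** Let $\psi(r)=\omega(\mathcal D\cap r\mathcal B)/\sqrt n$. This function is concave and satisfies $0\le\psi(r)\le sr$. Its slope at $0$ is positive, so $r_*>0$.

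Put $\nu=\sqrt{\sigma^2+r_*^2}$ and $\psi_*=\psi(r_*)$. Optimality of $r_*$ says that $r_*/\nu$ is a supergradient of $\psi$ at $r_*$:
$$\psi(r)\le\ell(r):=\psi_*+\frac{r_*}\nu(r-r_*).$$
Taking $r=0$ gives $r_*^2/\nu\le\psi_*\le sr_*$. Hence $r_*/\nu\le s$, which means $r_*\le r_0$. Equality holds if $\psi(r)=sr$. It also follows that $\delta_*:=\psi_*/\nu\le s^2\le\delta$. Since $\ell(0)\ge0$, the Cauchy–Schwarz inequality gives
$$\ell(r)^2\le\Big(\ell(0)+\frac{r_*^2}\nu\Big)\Big(\ell(0)+\frac{r^2}\nu\Big)=\psi_*^2+\delta_*(r^2-r_*^2).\tag{6.12}$$

Supergradients of $\psi$ are nonincreasing. Therefore $r_*$ is nondecreasing in $\sigma$, while $r_*/\sigma$ is nonincreasing. Replacing $\sigma$ by $\|w\|=(1+o(1))\sigma$ thus changes $r_*$ by $o(r_0)$. We make this replacement, condition on $g$, and rescale $\mathcal D$, $w$ and the iterates so that $\sigma=\|w\|=1$.

**Step 2: localization.** Define
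$$E=\frac{\alpha(1-\delta)}{2\delta},\qquad P=1-E\delta,\qquad B=\begin{pmatrix}1-\alpha&-\alpha\\-\alpha&-\alpha\end{pmatrix}.$$
The matrices $\operatorname{diag}(P,E)\pm B$ have positive lower right entries. Their determinants are
$$\frac\alpha{4\delta}\big[4(1-3\delta)-3\alpha(1-\delta)^2\big]\qquad\text{and}\qquad\frac{\alpha^2(1-\delta)^2}{4\delta},$$
and both are positive by (3.1). So $\pm B\preceq k\operatorname{diag}(P,E)$ for some $k\in(0,1)$. For all vectors $x,x',e,e'$, it follows that
$$\langle x,x'\rangle-\alpha\langle x+e,x'+e'\rangle\le\frac k2\big(P\|x\|^2+E\|e\|^2+P\|x'\|^2+E\|e'\|^2\big).\tag{6.13}$$

By Lemma 6.3 and (6.13), inequality (6.9) holds with $k(P+E\bar s^2)\le k+o(1)$ in place of $\rho$. The right side of (6.10) is $(1+o(1))s$. So after $C\log(2+\|h_0\|/r_0)$ steps, all iterates lie in $\mathcal D_R=\mathcal D\cap R\mathcal B$, where $R=Cs\ge r_0$.

**Step 3: decoupling the noise.** Draw an independent standard Gaussian vector $\tilde g\in\mathbb R^n$. Choose an orthogonal matrix $Q$, depending only on $g$ and $\tilde g$, that fixes $w$ and aligns the component of $g$ in $w^\perp$ with that of $\tilde g$. Both components have length $\sqrt n+O_{\mathbb P}(1)$, and the components along $w$ are $O_{\mathbb P}(1)$. Hence $\|Qg-\tilde g\|=o(\omega)$.

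Conditionally on $g$, the matrix
$$\tilde X=QX(I-\theta^*\theta^{*T})+\tilde g\theta^{*T}$$
is standard Gaussian. Replacing $A$ by $QA$ leaves (6.1) unchanged. We may therefore assume that $\|A-\tilde X/\sqrt n\|=o(s)$.

Apply Lemma 6.3 to $\tilde X$, with $T=\mathcal D_R/R$ and $v=w$. Every triple in $\mathcal D_R$ then has a copy $h\mapsto\bar h\in w^\perp$, preserving inner products, such that
$$Ah=\bar h+e_h,\qquad \|e_h\|\le\ell(\|h\|)+o(s^2).\tag{6.14}$$

**Step 4: a reference point.** Let $a$ minimize $\|Ah-w\|$ over $\mathcal D_R$. By optimality,
$$\mathcal G(h):=\langle A(h-a),Aa-w\rangle\ge0\qquad\text{for }h\in\mathcal D_R.$$
Apply (6.2) to $\tilde X$ and $S=\mathcal D\cap r_*\mathcal B$. On its right side, choose $h$ to maximize $\langle g_2,h\rangle$. The norm term is then at most $\nu+O_{\mathbb P}(s/\sqrt n)$, and the subtracted term is $\psi_*+O_{\mathbb P}(s/\sqrt n)$. Since $s/\sqrt n=o(s^2)$, we get $\|Aa-w\|\le\nu-\psi_*+o(s^2)$.

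Take any triple containing $a$, and put $x=\bar a-w$, so that $\|x\|=\sqrt{1+\|a\|^2}$. The function $\sqrt{1+r^2}$ is strongly convex on $[0,R]$. Hence, for a constant $c>0$,
$$\begin{aligned}\nu-\psi_*+o(s^2)\ge\|x+e_a\|&\ge\|x\|+\langle e_a,x\rangle/\|x\|\\&\ge\|x\|-\ell(\|a\|)-o(s^2)\\&\ge\nu-\psi_*+c(\|a\|-r_*)^2-o(s^2).\end{aligned}$$
It follows that $\|a\|=r_*+o(s)$, and then that $\|x\|=\nu+o(s^2)$. The same chain and (6.14) now give
$$\langle e_a,x\rangle/\|x\|\le-\psi_*+o(s^2),\qquad \|e_a\|\le\psi_*+o(s^2).$$
Expand $\big\|e_a+\psi_*x/\|x\|\big\|^2$ and use $\psi_*=O(s^2)$. This yields
$$e_a=-\delta_*x+o(s^2),\qquad Aa-w=(1-\delta_*)x+o(s^2).\tag{6.15}$$

Let $h$ be another point of the triple. Put $d=h-a$ and $e=e_h-e_a$, so that $Ad=(\bar h-\bar a)+e$. By (6.15),
$$\mathcal G(h)=(1-\delta_*)(\langle d,a\rangle+\langle e,x\rangle)+o(s^2).$$
In particular $\mathcal G(h)=O(s^2)$. By (6.12), (6.14) and (6.15),
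$$\|e_a+e\|^2\le\|e_a\|^2+\delta_*(2\langle d,a\rangle+\|d\|^2)+o(s^2).$$
Expand the left side and use (6.15) once more to obtain
$$\|e\|^2\le\delta_*\|d\|^2+\frac{2\delta_*}{1-\delta_*}\mathcal G(h)+o(s^2).$$
Set $\mathcal L(h)=\|h-a\|^2+\alpha\mathcal G(h)$. Since $\delta_*\le\delta$ and $\mathcal G\ge0$, our choice of $P$ and $E$ gives
$$P\|d\|^2+E\|e\|^2\le\mathcal L(h)+o(s^2).\tag{6.16}$$

**Step 5: contraction.** Let $h,h'\in\mathcal D_R$ be consecutive iterates, and put $d=h-a$ and $d'=h'-a$. The variational inequality for the projection in (6.1), tested at $a$, reads
$$\mathcal L(h')\le\langle d',d\rangle-\alpha\langle Ad',Ad\rangle.$$
Apply (6.13) and (6.16) to the copy of the triple $(h,h',a)$. We obtain $\mathcal L(h')\le\frac k2(\mathcal L(h')+\mathcal L(h))+o(s^2)$, that is,
$$\mathcal L(h')\le\frac k{2-k}\mathcal L(h)+o(s^2).$$
On $\mathcal D_R$ we have $\mathcal L=O(s^2)$. After $C\log(1/\epsilon)$ further steps, every iterate therefore satisfies $\|h_\tau-a\|\le\epsilon r_0/2$. Since $\|a\|=r_*+o(r_0)$, the theorem follows. ∎
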